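# Bilinear Regression without Incoherence: Optimal-Order Sample Size for Every Coefficient of Fixed Kronecker Rank under Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model $Y=\sum_{k\le K}A_kXB_k^\top+E$, each response is a whole matrix, so the number of observations needed can be far below the number of parameters. For standard Gaussian predictors, we determine this number for every coefficient, up to a factor depending only on $K$. Let $X$ be $q_1\times q_2$. Let $r_1$ and $r_2$ be the least ranks of nonzero matrices in the two factor spaces, and put $n_*=\max(q_1/r_2,q_2/r_1)$. With fewer than $n_*$ observations, the coefficient is not identifiable. With $CK^3\log(2K)\,n_*$ noiseless observations, a polynomial-time procedure recovers it to any accuracy with high probability. No incoherence is assumed, and the sample size depends on neither conditioning nor accuracy. For generic large square factors it is free of the dimension. Under a moment condition on the noise, the procedure attains the minimax rate when $K$ and a singular value margin are fixed and the number of parameters is at most exponential in $\min(q_1,q_2)$. The main tool is a globally convergent iteration that reuses one sample and repeatedly rescales the responses.

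## 1 Introduction

### 1.1 Kronecker Structure and the Sample Size Question

Bilinear regression relates a matrix response to a matrix predictor through a sum of Kronecker products. It is a standard model for relational data (Hoff, 2015) and for matrix time series (Chen et al., 2021), where the matrices are large and the observations few.

Zhang et al. (2025) argue that Kronecker estimation should be unaffected by the scaling and conditioning of the factorization, and they design a robust gradient method on this principle. For dense $q\times q$ factors, their bilinear theory requires at least of order $q^2\log q$ observations. Yet a single observation already supplies $q^2$ equations, and there are only $2Kq^2$ unknowns.

Counting equations does not settle the matter. If the factors have rank one, a response carries only a few numbers. If they have full rank but rapidly decaying singular values, the information is present, but it is spread over many scales. Two questions follow. Which property of the coefficient determines the sample size? Can an efficient method reach that size however badly the factors are scaled? We answer both for fixed $K$ and Gaussian predictors.

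### 1.2 Contributions

1. *The Sample Size of Every Coefficient.* The relevant quantity is $n_*=\max(q_1/r_2,q_2/r_1)$, which is unchanged by invertible transformations of the rows and columns. No design identifies the coefficient from fewer than $n_*$ observations (Proposition 1). For standard Gaussian predictors, $CK^3\log(2K)\,n_*$ noiseless observations suffice in polynomial time (Corollary 1). We do not claim that the power of $K$ is sharp.

2. *Global Convergence under a Rank Bound Alone.* We introduce Response-Scaled Gradient Descent (RSGD). Under a deterministic mixing condition on the design, it starts from zero and estimates every coefficient of Kronecker rank at most $K$, outside a small number of row and column directions (Theorem 1). This partial guarantee extends to square predictors with independent symmetric entries of infinite kurtosis (Theorem 3).

3. *The Minimax Rate at the Same Sample Size.* A second stage locates the exceptional directions and estimates them. For Gaussian predictors, and noise satisfying an operator-norm moment bound, the error is of order $\sigma\sqrt{d/n}$, where $d=p_1q_1+p_2q_2$ (Theorem 2). This assumes $\log d\lesssim\min(q_1,q_2)$. The constant depends polynomially on $K$ and on an inverse singular value margin. The required sample size does not depend on that margin.

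### 1.3 Related Literature

*Kronecker-Structured Regression.* Chen and Tang (2024) study the same multi-term model by rearranging the least squares estimator, with $n\gg q_1q_2$. Bettache and Butucea (2023) study prediction in a two-sided model. Zhang et al. (2025) build on the scaled gradient method of Tong et al. (2021). They also cover sparsity, general predictor covariance and other regression models, which we do not. Table 1 compares the sample sizes. Amsel et al. (2025) learn an arbitrary finite matrix family $\mathcal F$ from about $\sqrt{\log|\mathcal F|}$ adaptive two-sided matrix–vector queries. That bound grows with the dimension for Kronecker families.

| Method | Kronecker rank | Observations |
|---|---|---|
| Chen and Tang (2024) | fixed | $\gg q^2$ |
| Zhang et al. (2025), dense case | $1$ | $\gtrsim q^2\log q$ |
| This article, Gaussian predictors | $K$ | $CK^3\log(2K)\,q/r$ |
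| Necessary for any design | $K$ | $q/r$ |

Table 1: Sample sizes for $q\times q$ predictors and factors with at least $q$ rows, with $r=\min(r_1,r_2)$.

*Partial Recovery.* The closest work in method is that of Kelner et al. (2023). They complete an arbitrary low-rank matrix on most rows and columns, and then repair the rest by regression. We borrow this two-stage plan and the idea of measuring error outside an unknown exceptional set. Our margin is an analogue of their subspace regularity. Their iteration uses fresh samples, so its sample size grows with the accuracy. Here the exceptional sets are arbitrary subspaces, and one sample serves all iterations.

*Scaling.* The log-determinant potentials below follow the ideas of Forster (2002) and of operator scaling (Gurvits, 2004). Franks et al. (2021) use operator scaling to estimate Kronecker covariances from few observations. Our mixing condition is a form of quantum expansion (Hastings, 2007), and our descent step is the singular value projection of Jain et al. (2010). The certificate in Section 3.1 is a quantitative version of an observation of Flanders (1962).

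### 1.4 Notations and Outline

We write $\|\cdot\|_{\rm F}$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms, and $s_j(\cdot)$ for the $j$-th largest singular value. Projections are orthogonal, $P^\perp=I-P$, and the corank of $P$ is the rank of $P^\perp$. The index $a\in\{1,2\}$ refers to the row or column side. The letters $C$ and $c$ denote positive absolute constants. Running times count exact arithmetic operations and spectral decompositions.

Section 2 presents RSGD, and Section 3 the second stage. Section 4 applies them to random designs, and Section 5 concludes. The remaining proofs are in the appendices.

## 2 Response-Scaled Gradient Descent

### 2.1 Problem Formulation and Identifiability

We observe $X_i\in\mathbb R^{q_1\times q_2}$ and
$$Y_i=\Theta_*(X_i)+E_i\in\mathbb R^{p_1\times p_2}.$$
A coefficient $\Theta=\sum_kA_k\otimes B_k$, with $A_k\in\mathbb R^{p_1\times q_1}$ and $B_k\in\mathbb R^{p_2\times q_2}$, acts by $\Theta(X)=\sum_kA_kXB_k^\top$. Put $d=p_1q_1+p_2q_2$ and $q=\min(q_1,q_2)$.

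We identify $\Theta$ with its rearrangement $\sum_k{\rm vec}(A_k){\rm vec}(B_k)^\top$. **Ranks, norms, singular values and matrix products of coefficients always refer to this rearrangement.** Its column and row spaces, viewed as spaces of matrices, are the *factor spaces* $\mathcal A$ and $\mathcal B$. We assume ${\rm rank}(\Theta_*)\le K$.

For $\Theta_*\ne0$, let $r_1^*$ and $r_2^*$ be the least ranks of nonzero matrices in $\mathcal A$ and $\mathcal B$, and define
$$n_*(\Theta_*)=\max(q_1/r_2^*,\;q_2/r_1^*).$$

**Proposition 1 (Identifiability).** *If $n<n_*(\Theta_*)$, then for any $X_1,\dots,X_n$ there are coefficients of rank at most $K$, arbitrarily far from $\Theta_*$, that agree with $\Theta_*$ on every $X_i$.*

*Proof.* By symmetry, suppose $nr_2^*<q_1$. Take $B\in\mathcal B$ of rank $r_2^*$. Some $v\neq0$ is orthogonal to the columns of all the matrices $X_iB^\top$. For any $u$, the coefficient $\Theta_*+uv^\top\otimes B$ gives the same responses. Its second factor space lies in $\mathcal B$, so its rank is at most $K$. ∎

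For an array $R=(R_1,\dots,R_n)$ of $p_1\times p_2$ matrices, set
$$\|R\|_n^2=\frac1n\sum_i\|R_i\|_{\rm F}^2,\qquad \Gamma_1(R)=\frac1n\sum_iR_iR_i^\top,\qquad\Gamma_2(R)=\frac1n\sum_iR_i^\top R_i .$$
Let $\mathcal X\Theta=(\Theta(X_i))_{i\le n}$. Its adjoint is $\mathcal X^*R=n^{-1}\sum_iX_i\otimes R_i$, where the right side is already in rearranged form.

A pair $W=(W_1,W_2)$ of $p_a\times p_a$ matrices acts by
$$W\cdot\Theta=\sum_kW_1A_k\otimes W_2B_k,\qquad W\cdot R=(W_1R_iW_2^\top)_{i\le n}.$$
This action commutes with $\mathcal X$ and $\mathcal X^*$. On the rearrangement it reads $\Theta\mapsto\bar W_1\Theta\bar W_2^\top$, where $\bar W_a=I_{q_a}\otimes W_a$.

### 2.2 Motivation: The Failure of a Fixed Scale

Let $\Theta_*=I\otimes B$ with $q\times q$ factors and $B={\rm diag}(1,\delta,\delta^2,\dots)$. Then $n_*=1$. If $n<q$, choose unit vectors $u,v$ with $v$ orthogonal to the first column of every $X_i$. The perturbation $uv^\top\otimes B$ has norm at least one, but it changes the responses by only $O(\delta)$. Least squares therefore has no uniform curvature, even along the tangent space at the truth.

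Shrinking the first response column exposes the second, shrinking that exposes the third, and so on. For general $K$ the directions to shrink are unknown, and they change as the error decreases. The difficulty is to find them without eventually suppressing every direction.

### 2.3 Algorithm: Flattening, Descent, and Restoration

The algorithm keeps weights $W$, an estimate $T$ of $W\cdot\Theta_*$, and an error scale $\rho$. The residual is always $R=W\cdot Y-\mathcal XT$. To *rescale by $V$* means to replace $W_a$ by $V_aW_a$ and $T$ by $V\cdot T$.

For a coefficient with singular value decomposition $T=\sum_ks_kU_{k1}\otimes U_{k2}$, define
$$\Lambda_a(T)=\sum_ks_kU_{ka}U_{ka}^\top,\qquad H_a(T)=\sum_k\frac{s_k^2}{s_k^2+\rho^2}U_{ka}U_{ka}^\top .$$
The matrix $H_a(T)$ measures the leverage of response directions at scale $\rho$. Below, $\theta$ is a small absolute constant fixed in Appendix A.

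**Algorithm 1 (RSGD).**

**Input:** the rank $K$, real numbers $m_1,m_2>0$, and a tolerance $\varepsilon>0$.

Let $J\ge1$ be the least integer with $2^J\varepsilon\ge\|Y\|_n+\varepsilon\sqrt{p_1/m_1}$. Set $W=(I,I)$, $T=0$ and $\rho=2^J\varepsilon$.

**For** $j=1,\dots,2J$:

1. *Flatten.* While some side $a$ and unit vector $u$ satisfy
$$u^\top\{K\rho^{-2}\Gamma_a(R)+H_a(T)\}u>\theta^2/m_a,$$
rescale side $a$ by $I-uu^\top/2$.
2. *Descend.* Let $T'$ be a best rank-$K$ approximation of $T+\mathcal X^*R$. Set $D'=T'-T$ and $T\leftarrow T'$.
3. *Damp.* If $D'\ne0$, rescale by $V_a=\{I+m_a\Lambda_a(D')/\|D'\|_*\}^{-1/2}$. Record $(W,T)$ and
$$b_j=\sum_am_a^{-1}\#\{k:s_k(W_a)\le1/2\}.$$
4. *Restore.* Rescale by $V_a=\min\{2,(W_aW_a^\top)^{-1/2}\}$, with the minimum taken on eigenvalues. This replaces each singular value $w$ of $W_a$ by $\min(2w,1)$. Set $\rho\leftarrow\max(\rho/2,\varepsilon)$.

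**Return** $\widetilde\Theta=W^{-1}\cdot T$ for the record with the least $b_j$ among $j>J$.

In each round, the first three steps spend on average a bounded amount of log-determinant of the weights. The fourth step regains an amount proportional to the number of suppressed directions. That number therefore stays bounded on average, however many rounds are run.

### 2.4 Computational Convergence Analysis

For $M\in\mathbb R^{q_1\times q_1}$ and $N\in\mathbb R^{q_2\times q_2}$, put
$$\delta_n(M,N)=\frac1n\sum_i{\rm tr}(MX_iN^\top X_i^\top)-{\rm tr}(M)\,{\rm tr}(N).$$

**Definition 1 (Mixing).** The design is *$(\mu_1,\mu_2)$-mixing* if, for all partial isometries $M,N$ of ranks $k_1,k_2$,
$$|\delta_n(M,N)|\le\sqrt{k_1k_2h}+h,\qquad h=\mu_2k_1+\mu_1k_2 .$$

With high probability, Gaussian designs are mixing with $\mu_1\asymp q_2/n$ and $\mu_2\asymp q_1/n$ (Lemma C.1).

**Definition 2 (Trimming).** A *$t$-trimming* is a pair $P=(P_1,P_2)$ of projections with ${\rm corank}(P_a)\le tm_a$. The associated seminorm on arrays is
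$$\gamma(R)=\max_a\{m_a\|\Gamma_a(R)\|_{\rm op}\}^{1/2}.$$

**Theorem 1 (Global Convergence of RSGD).** *There is an absolute constant $C_0$ with the following property. Let the design be $(\mu_1,\mu_2)$-mixing, and let $m_a\ge C_0K^2\log(2K)\mu_a$. Let $\Theta_*$ be any coefficient of rank at most $K$. Suppose $E=E^0+E^1$, where $P^0\cdot E^1=0$ for some $1$-trimming $P^0$, and*
$$\varepsilon\ge C_0\sqrt K\{\gamma(E^0)+\|\mathcal X^*E^0\|_{\rm op}\}.$$
*Then Algorithm 1 uses $O(JK(1+m_1+m_2))$ spectral decompositions. Its output has rank at most $K$, and for some $C_0K$-trimming $P$,*
$$\|P\cdot(\widetilde\Theta-\Theta_*)\|_{\rm F}\le\varepsilon .$$

The theorem is deterministic. It needs no initialization, incoherence or signal strength, and $E^1$ may be arbitrarily large. The size of the trimming does not depend on $\varepsilon$.

Some trimming is unavoidable. Suppose all dimensions equal $q$ and $1\le k\le q/(n+1)$. The proof of Proposition 1 gives matrices $A,B$ of rank $k$ with $\mathcal X(A\otimes B)=0$. No pair of projections with coranks below $k$ annihilates $A\otimes B$.

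## 3 Certification and Extension

Theorem 1 does not tell the statistician which trimming works. This section finds one from fresh observations and then estimates what it removes.

**Assumption 1 (Design and Noise).** The $X_i$ are independent with i.i.d. $N(0,1)$ entries. The $E_i$ are i.i.d. and independent of the predictors, and for all $t\ge1$,
$$\mathbb E\|[E_1,\dots,E_t]\|_{\rm op}^2\le\sigma^2(p_1+tp_2),\qquad\mathbb E\|[E_1^\top,\dots,E_t^\top]\|_{\rm op}^2\le\sigma^2(tp_1+p_2).$$

Independent centered noise entries with fourth moments at most $c\sigma^4$ qualify, by Latała (2005) and the Hoffmann-Jørgensen inequality.

### 3.1 Certifying a Trimming

Suppose $\widetilde\Theta$ is accurate to $\varepsilon$ outside $j_1$ row directions and $j_2$ column directions. Let $t$ be an integer with $0<j_1\le tj_2\le2j_1$, and let $\beta\in(0,1)$.

Compute $2t$ fresh residuals $R_i=Y_i-\widetilde\Theta(X_i)$. Form the complex $p_1\times tp_2$ matrix $\mathbf R$ whose $l$-th block is $(R_{2l-1}+\mathrm iR_{2l})/\sqrt2$. With $\tau^2=64\varepsilon^2/(\beta j_2)$, set
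$$G_1=(I+\mathbf R\mathbf R^*/\tau^2)^{-1},\qquad G=(I+\mathbf R^*\mathbf R/\tau^2)^{-1}.$$
Let $G_2$ be the average of the $t$ diagonal blocks of $G$. Let $\widehat P_a$ project onto the real vectors in the spectral subspace of $G_a$ for eigenvalues at least $1/2$.

**Proposition 2 (Certification).** *Let Assumption 1 hold and let $\widetilde\Theta$ be fixed. Suppose $\|P\cdot(\widetilde\Theta-\Theta_*)\|_{\rm F}\le\varepsilon$ for some projections with coranks at most $j_1,j_2$, where $\varepsilon>0$ and $\varepsilon^2\ge\sigma^2(j_2p_1+j_1p_2)$. Then, with probability at least $1-3\beta$,*
$${\rm corank}(\widehat P_a)\le28j_a,\qquad\|\widehat P\cdot(\widetilde\Theta-\Theta_*)\|_{\rm F}\le C\varepsilon/\beta .$$

### 3.2 Extension by Least Squares

Suppose $T$ estimates $(P_1,I)\cdot\Theta'$ to accuracy $\eta>0$, and fix $\alpha\in(0,1]$. Let $B_1,\dots,B_k$ be the right singular vectors of $T$, viewed as matrices, whose singular values exceed $4\eta/\alpha$. Fit $\sum_lA_l\otimes B_l$ by least squares in the $A_l$, using $n$ fresh observations $Y_i=\Theta'(X_i)+E_i$. Call the fit $T^+$, with $T^+=0$ if $k=0$.

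**Proposition 3 (Extension).** *Let Assumption 1 hold. Let $T$ and $\Theta'$ be fixed and of rank at most $K$, with $\|T-(P_1,I)\cdot\Theta'\|_{\rm F}\le\eta$. Let $1\le r_2\le q_2$, and suppose the factor spaces $\mathcal A',\mathcal B'$ of $\Theta'$ satisfy:*

- *$\|P_1A\|_{\rm F}\ge\alpha\|A\|_{\rm F}$ for all $A\in\mathcal A'$;*
- *$\|QB\|_{\rm F}\ge\alpha\|B\|_{\rm F}$ for all $B\in\mathcal B'$ and all projections $Q$ of corank less than $3r_2/4$.*

*If $n\ge CK^2q_1/r_2$, then with probability at least $1-2\beta-2e^{-10q}$,*
$$\|T^+-\Theta'\|_{\rm F}\le C\sqrt{K/\beta}\;\alpha^{-4}\big(\eta+\sigma\sqrt{d/n}\big).$$

## 4 Application to Bilinear Regression

### 4.1 Gaussian Predictors

**Definition 3 (Margin).** For integers $1\le r_a\le\min(p_a,q_a)$ and $\alpha\in(0,1]$, let $\mathcal C(K,r_1,r_2,\alpha)$ be the set of coefficients of rank at most $K$ such that
$$\sum_{j\ge r_1}s_j^2(A)\ge\alpha^2\|A\|_{\rm F}^2\quad(A\in\mathcal A),\qquad\sum_{j\ge r_2}s_j^2(B)\ge\alpha^2\|B\|_{\rm F}^2\quad(B\in\mathcal B).$$

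By compactness, **every** nonzero coefficient of rank at most $K$ lies in $\mathcal C(K,r_1^*,r_2^*,\alpha)$ for some $\alpha>0$.

After transposing if necessary, assume $q_1\le q_2$. Split $4n$ observations into four equal folds.

1. Run RSGD on the first fold to obtain $\widetilde\Theta$.
2. Compute $\widehat P$ from the second fold.
3. On the third fold, with responses $Y_i\widehat P_2$, extend $\widehat P\cdot\widetilde\Theta$ to an estimate of $(I,\widehat P_2)\cdot\Theta_*$.
4. On the fourth fold, extend again with the sides exchanged. This gives $\widehat\Theta$.

The tuning parameters are specified in Appendix C. They depend only on $K,\alpha,\beta,\sigma,n$ and the dimensions.

**Theorem 2 (Convergence of Bilinear Estimation).** *Let Assumption 1 hold with $\sigma>0$. Let $\Theta_*\in\mathcal C(K,r_1,r_2,\alpha)$ and $\beta\in(0,1)$. If*
$$n\ge CK^3\log(2K)\max(q_1/r_2,\;q_2/r_1),\tag{1}$$
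*then with probability at least $1-9\beta-e^{-5q}$,*
$$\|\widehat\Theta-\Theta_*\|_{\rm F}\le\frac{CK^3}{\alpha^8\beta^3}\;\sigma\sqrt{\frac dn\Big(1+\frac{\log d}q\Big)} .\tag{2}$$
*The running time is polynomial in $n$, the dimensions and $\log(2+\|Y\|_n/\sigma)$.*

The margin does not appear in (1). Without noise, Assumption 1 holds for every $\sigma>0$, so the margin can be offset by additional iterations on the same data.

**Corollary 1 (Sample Size of Every Coefficient).** *Let the predictors be standard Gaussian and let $E_i=0$. Let $\Theta_*\neq0$ be any coefficient of rank at most $K$, and suppose*
$$n\ge CK^3\log(2K)\,n_*(\Theta_*).$$
*For every sufficiently small $\delta>0$, the procedure, tuned from $K$, $\delta$, $n$ and the dimensions alone, returns $\|\widehat\Theta-\Theta_*\|_{\rm F}\le\delta$ with probability at least $1-\delta-e^{-5q}$. Its running time is polynomial in $n$, the dimensions and $\log\{(2+\|Y\|_n)/\delta\}$.*

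*Proof.* Take $\delta$ at most the margin of $\Theta_*$ for $r_a=r_a^*$. Apply Theorem 2 with $\alpha=\delta$ and $\beta=\delta/9$, choosing $\sigma$ so that the right side of (2) equals $\delta$. ∎

**Remark 1 (Generic Factors).** Let $q_1=q_2=q\le\min(p_1,p_2)$ and $K\le q^2/4$. The matrices of rank at most $q/2$ form a cone of codimension at least $K$, which a generic $K$-dimensional space meets only at zero. Hence $n_*\le2$ for almost every choice of factors. For these, $CK^3\log(2K)$ observations suffice, whatever the dimension and the conditioning.

**Proposition 4 (Minimax Lower Bound).** *Let the predictors be standard Gaussian, and let the noise have i.i.d. $N(0,\sigma^2)$ entries independent of them. Suppose $\mathcal C(K,r_1,r_2,\alpha')$ has a nonzero element for some $\alpha'>\alpha$. Then every estimator based on $n$ observations has error at least $c\sigma\sqrt{d/n}$, with probability at least $1/2$, for some $\Theta_*\in\mathcal C(K,r_1,r_2,\alpha)$.*

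Thus (2) has the minimax order when $K,\alpha,\beta$ are fixed and $\log d\lesssim q$.

### 4.2 Heavy-Tailed Predictors

Deleting one predictor entry changes the response by a matrix of rank at most $K$. The bias caused by truncation can therefore be placed in the term $E^1$ of Theorem 1.

**Theorem 3 (Partial Recovery with Infinite Kurtosis).** *Let $q_1=q_2=q$. Let the predictor entries be i.i.d. and symmetric, with variance one and $\mathbb E|x|^{2+2\lambda}\le M_x$ for some $\lambda>0$. Fix $K$, $\zeta\in(0,1)$ and $n\ge n_0(K,\zeta,\lambda,M_x)$. Set to zero the predictor entries of magnitude above $\sqrt q/\log q$, and run Algorithm 1 with $m_1=m_2=\zeta q/(C_0K)$.*

*With probability tending to one as $q\to\infty$, the following holds for all $\Theta_*$ of rank at most $K$, all noise arrays $E$, and all $\varepsilon>C\sqrt K\|E\|_n$. There are projections $P_1,P_2$ of corank at most $\zeta q$ with $\|P\cdot(\widetilde\Theta-\Theta_*)\|_{\rm F}\le\varepsilon$.*

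## 5 Conclusion and Discussion

For fixed Kronecker rank and Gaussian predictors, identifiability and polynomial-time recovery begin at the same order of sample size, for every coefficient. That size is set by two matrix ranks. Poor scaling increases the running time and the sensitivity to noise, but it does not increase the number of observations.

Several questions remain open. Counting parameters suggests that of order $K$ observations should suffice for generic square factors, whereas we prove $K^3\log(2K)$. The powers of $\alpha$ and $\beta$ in (2) are not optimized. The certificate uses Gaussian integration by parts, so our result for heavy-tailed predictors is only partial. Dependent observations and sparse factors are not treated.

## Appendix A: Computational Convergence of RSGD

In this appendix $\theta\le1/10$, and $C$ does not depend on $\theta$. We fix $\theta$ first and then choose $C_0\ge8/\theta$. Mixing persists when $\mu_a$ increases, so we may assume
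$$\mu_a=\omega m_a,\qquad\omega=\{C_0K^2\log(2K)\}^{-1}.$$

Call a representation $D=\sum_lA_l\otimes B_l$ *$\eta$-flat* if each of
$$\sum_l\|A_l\|_{\rm F}^2,\quad\sum_l\|B_l\|_{\rm F}^2,\quad m_1\Big\|\sum_lA_lA_l^\top\Big\|_{\rm op},\quad m_2\Big\|\sum_lB_lB_l^\top\Big\|_{\rm op}$$
is at most $\sqrt K\eta$. We use the following elementary facts.

- Under sums and differences, flatness parameters add, and so do numbers of terms.
- Acting by a pair of contractions preserves flatness. It does not increase $\gamma$, $\|\cdot\|_n$, or any singular value.
- Intersecting the ranges of a $t$-trimming and a $t'$-trimming gives a $(t+t')$-trimming. We write $Q\le P$ for inclusion of ranges.

Finally, $R_i-P_1R_iP_2=P_1^\perp R_i+P_1R_iP_2^\perp$ is an orthogonal decomposition. Hence every $t$-trimming satisfies
$$\|R-P\cdot R\|_n\le\sqrt{2t}\,\gamma(R).\tag{A.1}$$

### A.1 Proof of Theorem 1

The weights are always invertible contractions. Define
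$$\Delta=W\cdot\Theta_*-T,\qquad S=R-W\cdot E^0=\mathcal X\Delta+W\cdot E^1 .$$
Since $\rho\ge\varepsilon$, the noise condition gives, at all times,
$$\gamma(W\cdot E^0)+\|\mathcal X^*(W\cdot E^0)\|_{\rm op}\le\frac{\theta\rho}{8\sqrt K}.\tag{A.2}$$
We show by induction that $\|S\|_n\le\rho$ at the start of each round. Initially $S=Y-E^0$ and $\|E^0\|_n^2\le p_1\gamma(E^0)^2/m_1$, so the claim follows from the choice of $J$.

*Step 1.* (Flattening) Let
$$\Psi=\log\det(I+T^\top T/\rho^2),\qquad\Phi=K\rho^{-2}\|S\|_n^2+\Psi .$$
One pass through the loop applies a matrix $V_a$ with $V_a^2=I-\frac34uu^\top$. This lowers $\|S\|_n^2$ by $\frac34u^\top\Gamma_a(S)u$. By concavity of $\log\det$, it lowers $\Psi$ by at least $\frac34u^\top H_a(T)u$.

We have $\Gamma_a(R)\preceq2\Gamma_a(S)+2\Gamma_a(W\cdot E^0)$. The loop condition and (A.2) therefore give
$$2K\rho^{-2}u^\top\Gamma_a(S)u+u^\top H_a(T)u>\tfrac{31}{32}\,\theta^2/m_a .$$
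So each pass lowers $\Phi$ by at least $\theta^2/(3m_a)$, and the loop ends. At its end,
$$\|S\|_n\le\rho,\qquad\gamma(S)\le2\theta\rho/\sqrt K,\qquad H_a(T)\preceq(\theta^2/m_a)I .\tag{A.3}$$

*Step 2.* (Accuracy of the gradient) The $1$-trimming with ranges $W_a^{-\top}{\rm range}(P_a^0)$ annihilates $W\cdot E^1$. By Lemma A.3, there is a $2$-trimming $P$ such that $D=P\cdot\Delta$ is $2\rho$-flat with $2K$ terms, and
$$\|D\|_{\rm F}\le2\rho,\qquad\mathcal XD=P\cdot S .$$
We claim that
$$|\langle\mathcal X^*R-D,F\rangle|\le C\theta\rho\quad\text{whenever }{\rm rank}(F)\le2K,\ \|F\|_{\rm F}=1.\tag{A.4}$$

Since ${\rm tr}\,\Lambda_a(F)=\|F\|_*\le\sqrt{2K}$, at most $m_a$ eigenvalues of $\Lambda_a(F)$ exceed $\sqrt{2K}/m_a$. Intersect the range of $P_a$ with the orthogonal complement of their eigenvectors. This gives a $3$-trimming $Q\le P$ for which $Q\cdot F$ is $\sqrt2$-flat with $2K$ terms. As $\mathcal X(Q\cdot D)=Q\cdot S$,
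$$\begin{aligned}\langle\mathcal X^*R-D,F\rangle={}&\langle\mathcal X^*(W\cdot E^0),F\rangle+\langle\mathcal X^*(S-Q\cdot S),F\rangle\\&+\{\langle\mathcal X(Q\cdot D),\mathcal X(Q\cdot F)\rangle_n-\langle Q\cdot D,Q\cdot F\rangle\}-\langle D-Q\cdot D,F\rangle .\end{aligned}$$
We bound the four terms in absolute value.

- The first is at most $\theta\rho$, by (A.2).
- The second is at most $C\sqrt K\gamma(S)$. This follows from Lemma A.2, (A.1) and $\gamma(S-Q\cdot S)\le2\gamma(S)$.
- The third is at most $C\theta^2\rho$, by Lemma A.1.
- For the fourth, $D-Q\cdot D$ is $4\rho$-flat with $4K$ terms, and its image under $\mathcal X$ is $P\cdot(S-Q\cdot S)$. Lemma A.1 gives $\|D-Q\cdot D\|_{\rm F}\le\sqrt6\,\gamma(S)+4\theta\rho$.

Together with (A.3), these prove (A.4).

*Step 3.* (Descent) The coefficient $P\cdot T+D=P\cdot(W\cdot\Theta_*)$ has rank at most $K$. Lemma A.4 therefore gives $T^\circ$ of rank at most $K$ with $\|T+D-T^\circ\|_{\rm F}\le C\theta\rho$.

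Put $Z=T+\mathcal X^*R$. Expanding $\|T'-Z\|_{\rm F}^2\le\|T^\circ-Z\|_{\rm F}^2$ and using (A.4),
$$\|T'-T^\circ\|_{\rm F}^2\le2\langle Z-T^\circ,T'-T^\circ\rangle\le C\theta\rho\,\|T'-T^\circ\|_{\rm F}.$$
Hence $\|D'-D\|_{\rm F}\le C\theta\rho$. For small $\theta$, this gives $\|D'\|_{\rm F}\le3\rho$.

*Step 4.* (Damping and restoration) The damping matrices satisfy $V_a\Lambda_a(D')V_a\preceq(\|D'\|_*/m_a)I$, and $\|D'\|_*\le3\sqrt{2K}\rho$. So $V\cdot D'$ is $5\rho$-flat with $2K$ terms, and $V\cdot(D-D')$ is $7\rho$-flat with $4K$ terms. If $D'=0$, take $V=(I,I)$.

The new value of $S$ is
$$S^+=V\cdot(S-P\cdot S)+\mathcal X\{V\cdot(D-D')\}.$$
By (A.1), (A.3) and Lemma A.1, $\|S^+\|_n\le C\theta\rho$. We now fix $\theta$ so that
$$\|S^+\|_n\le\rho/8 .\tag{A.5}$$
Restoration multiplies this norm by at most $4$, and $\rho$ is at most halved. The induction is complete.

*Step 5.* (Counting suppressed directions) The potential $\Psi$ starts at zero and is nonnegative. Outside the flattening loop it changes as follows.

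- Descent moves each singular value by at most $3\rho$. Since $1+(x+3)^2\le16(1+x^2)$, it raises $\Psi$ by at most $K\log16$.
- Damping does not raise $\Psi$.
- Restoration and the update of $\rho$ raise $\Psi$ by at most $K\log64$.

The first term of $\Phi$ is at most $K$ when a loop begins. So the total decrease of $\Phi$ inside the $2J$ loops is at most $16KJ$. By Step 1, this bounds the number of spectral decompositions as stated.

Now let $v=-\sum_am_a^{-1}\log|\det W_a|$, which also starts at zero and is nonnegative. A flattening pass raises $v$ by $(\log2)/m_a$, which is at most $3\theta^{-2}$ times the decrease of $\Phi$. Damping raises $v$ by at most $1$, because $\log\det(I+M)\le{\rm tr}\,M$ for $M\succeq0$. Restoration lowers $v$ by at least $b_j\log2$. Therefore
$$(\log2)\sum_{j\le2J}b_j\le48\theta^{-2}KJ+2J .$$
The selected round thus has $b_j\le CK\theta^{-2}$. It also has $\rho=\varepsilon$.

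Let $\Pi_a$ project onto the right singular vectors of the selected $W_a$ with singular values above $1/2$. Then $\|\Pi_aW_a^{-1}\|_{\rm op}\le2$, so (A.5) gives
$$\|\Pi\cdot\{\mathcal X(\Theta_*-\widetilde\Theta)+E^1\}\|_n\le\varepsilon/2 .$$
Intersect $\Pi$ with $P^0$, and apply Lemma A.3 with $\eta=\varepsilon/2$. The resulting $(b_j+2)$-trimming proves the theorem. ∎

### A.2 Auxiliary Lemmas

**Lemma A.1 (Isometry on flat coefficients).** *If $D$ is $\eta$-flat with at most $4K$ terms, then $\big|\|\mathcal XD\|_n^2-\|D\|_{\rm F}^2\big|\le\theta^2\eta^2$. If $D$ and $F$ are $\eta$-flat and $\eta'$-flat, with at most $2K$ terms each, then $|\langle\mathcal XD,\mathcal XF\rangle_n-\langle D,F\rangle|\le2\theta^2\eta\eta'$.*

*Proof.* A contraction $M$ equals $\int_0^1M_x\,dx$, where $M_x$ is the partial isometry on the singular vectors with singular values above $x$. Let $k(x)$ be its rank, and put $|M|=\int_0^1\sqrt{k(x)}\,dx$. Note that $\int_0^1k(x)\,dx=\|M\|_*$ and $\int_0^1xk(x)\,dx=\|M\|_{\rm F}^2/2$.

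Integrating Definition 1 gives, for contractions $M$ and $N$,
$$|\delta_n(M,N)|\le\sqrt{\mu_2}\,\|M\|_*|N|+\sqrt{\mu_1}\,|M|\,\|N\|_*+\mu_2\|M\|_*+\mu_1\|N\|_* .$$
Let $L=4K$. Splitting the integral at $1/L$ and applying Cauchy–Schwarz to each part,
$$|M|^2\le2\|M\|_*/L+(\log L)\|M\|_{\rm F}^2 .$$

Rescale the factors of $D$ so that $\sum_lA_lA_l^\top\preceq I$ with trace at most $m_1$, and $\sum_lB_lB_l^\top\preceq I$ with trace at most $m_2$. We must then bound the deviation by $\theta^2m_1m_2/K$. It equals $\sum_{l,l'}\delta_n(M_{ll'},N_{ll'})$, where $M_{ll'}=A_l^\top A_{l'}$ and $N_{ll'}=B_l^\top B_{l'}$ are contractions.

We have $\|M_{ll'}\|_*\le\|A_l\|_{\rm F}\|A_{l'}\|_{\rm F}$ and $\sum_{l,l'}\|M_{ll'}\|_{\rm F}^2=\|\sum_lA_lA_l^\top\|_{\rm F}^2\le m_1$. Hence
$$\sum_{l,l'}\|M_{ll'}\|_*\le Lm_1,\qquad\sum_{l,l'}\|M_{ll'}\|_*^2\le m_1^2,\qquad\sum_{l,l'}|M_{ll'}|^2\le(2+\log L)m_1 .$$
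The same bounds hold for $N_{ll'}$ with $m_2$. By Cauchy–Schwarz, the deviation is at most
$$2m_1m_2\{\sqrt{\omega(2+\log L)}+\omega L\}.$$
This is at most $\theta^2m_1m_2/K$ when $C_0$ is large. The second claim follows by applying the first to $D/\eta\pm F/\eta'$. ∎

**Lemma A.2 (Gradient of an arbitrary array).** *Every array satisfies $\|\mathcal X^*R\|_{\rm op}\le2\|R\|_n+5\gamma(R)$.*

*Proof.* Let $A=\sum_ka_ku_kx_k^\top$ and $B=\sum_lb_lv_ly_l^\top$ be singular value decompositions, in decreasing order, with $\|A\|_{\rm F}=\|B\|_{\rm F}=1$. Then
$$\langle\mathcal X^*R,A\otimes B\rangle=\sum_{k,l}a_kb_l\,\frac1n\sum_i(u_k^\top R_iv_l)(x_k^\top X_iy_l).$$
Since $a_k^2\le1/k$ and $b_l^2\le1/l$, the terms with $k>m_1$ and $l>m_2$ come from a single $1$-flat product of norm at most one. By Lemma A.1, they contribute at most $2\|R\|_n$.

Next consider $\mathcal I=\{(k,l):k\le m_1,\ k/m_1\le l/m_2\}$. Let $\bar R_{kl}^2$ and $\bar X_{kl}^2$ be the averages over $i$ of $(u_k^\top R_iv_l)^2$ and $(x_k^\top X_iy_l)^2$. Definition 1, applied to projections, gives
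$$\sum_{k\le k_1,\,l\le k_2}\bar X_{kl}^2\le2k_1k_2+2\mu_2k_1+2\mu_1k_2 .$$
The pairs in $\mathcal I$ with $l\le k_2$ have $k\le\min(m_1,k_2m_1/m_2)$. So their sum is at most $6m_1k_2$, for every $k_2$. As $b_l$ is decreasing, summation by parts gives $\sum_{\mathcal I}b_l^2\bar X_{kl}^2\le6m_1$.

Also $\sum_{k,l}a_k^2\bar R_{kl}^2\le\|\Gamma_1(R)\|_{\rm op}$. By Cauchy–Schwarz, $\mathcal I$ contributes at most $\sqrt6\,\gamma(R)$. The remaining pairs have $l\le m_2$ and $l/m_2<k/m_1$, and the same argument applies with the sides exchanged. ∎

**Lemma A.3 (Small residuals control a trimmed error).** *Let ${\rm rank}(\Delta)\le2K$ and $\eta>0$. Let $P'$ be a $t$-trimming with $\|P'\cdot\mathcal X\Delta\|_n\le\eta$. Then there is a $(t+1)$-trimming $P\le P'$ such that $P\cdot\Delta$ is $2\eta$-flat with $2K$ terms and $\|P\cdot\Delta\|_{\rm F}\le2\eta$.*

*Proof.* Put $\lambda_a=2\sqrt K\eta/m_a$. Let $V$ minimize
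$$\|V\cdot(P'\cdot\Delta)\|_*-\sum_a\lambda_a\log\det V_a$$
over $0\prec V_a\preceq I$. A minimizer exists, because the objective diverges as either matrix becomes singular. Write $D=V\cdot(P'\cdot\Delta)=\sum_lA_l\otimes B_l$, using the singular value decomposition with $\|A_l\|_{\rm F}=\|B_l\|_{\rm F}$.

If $V_1$ is replaced by $V_1'$, the nuclear norm is at most
$$\tfrac12\sum_l\big(\|V_1'V_1^{-1}A_l\|_{\rm F}^2+\|B_l\|_{\rm F}^2\big),$$
with equality at $V_1'=V_1$. Put $M=V_1^{-1}\Lambda_1(D)V_1^{-1}$. It follows that $V_1^2$ minimizes ${\rm tr}(\Sigma M)-\lambda_1\log\det\Sigma$ over $0\prec\Sigma\preceq I$.

This problem is strictly convex. Its solution is $\Sigma=f(M)$, where $f(x)=\min(1,\lambda_1/x)$ and $f(0)=1$. Indeed, the gradient there is $-(\lambda_1I-M)_+$, which is supported where $\Sigma=I$.

Consequently $\Lambda_1(D)=\min(M,\lambda_1)$. It equals $\lambda_1$ on every eigenvector of $V_1$ with eigenvalue below one, so there are at most $\|D\|_*/\lambda_1$ such eigenvalues. The same holds on the second side.

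Thus $D$ is $\eta'$-flat with $\eta'=\max(2\eta,\|D\|_*/\sqrt K)$. Since $\|\mathcal XD\|_n\le\eta$, Lemma A.1 gives
$$\|D\|_*/\sqrt K\le\sqrt2\,\|D\|_{\rm F}\le\sqrt2(\eta+\theta\eta')<\eta' .$$
Hence $\eta'=2\eta$ and $\|D\|_{\rm F}\le2\eta$, and the fixed space of $V_a$ has codimension at most $m_a$. Let $P_a$ project onto the intersection of that space with the range of $P_a'$. Then $P\cdot\Delta=P\cdot D$, which proves the lemma. ∎

**Lemma A.4 (Low leverage preserves rank).** *Let ${\rm rank}(T)\le K$ and $H_a(T)\preceq(\theta^2/m_a)I$. Let $P$ be a $2$-trimming. If $\|D\|_{\rm F}\le2\rho$ and ${\rm rank}(P\cdot T+D)\le K$, then $T+D$ is within Frobenius distance $C\theta\rho$ of a coefficient of rank at most $K$.*

*Proof.* The leverage bound gives
$$\sum_k\frac{s_k^2}{s_k^2+\rho^2}\|P_a^\perp U_{ka}\|_{\rm F}^2\le2\theta^2 .$$
Split $T=T_{\rm hi}+T_{\rm lo}$ according to whether $s_k\ge\rho$. Let $\mathbf U_a$ have columns ${\rm vec}(U_{ka})$ for the indices with $s_k\ge\rho$. Then
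$$\|\bar P_a^\perp\mathbf U_a\|_{\rm F}\le2\theta,\qquad\|T_{\rm lo}-P\cdot T_{\rm lo}\|_{\rm F}\le4\theta\rho .$$
In particular, all singular values of $\bar P_a\mathbf U_a$ are at least $2/3$. Define
$$L_a=I+\bar P_a^\perp\mathbf U_a(\bar P_a\mathbf U_a)^\dagger,$$
where $\dagger$ is the pseudoinverse, and let $L_a=I$ if $T_{\rm hi}=0$. Then $L_a\bar P_a\mathbf U_a=\mathbf U_a$ and $\|L_a-I\|_{\rm F}\le3\theta$.

Put $F=P\cdot T_{\rm lo}+D$, so that $\|F\|_{\rm op}\le3\rho$. The coefficient
$$T^\circ=L_1(P\cdot T+D)L_2^\top=T_{\rm hi}+L_1FL_2^\top$$
has rank at most $K$. Moreover
$$T+D-T^\circ=(T_{\rm lo}-P\cdot T_{\rm lo})+(F-L_1FL_2^\top),$$
and both terms have Frobenius norm at most $C\theta\rho$. ∎

## Appendix B: Certification and Extension

### B.1 Proof of Proposition 2

Let $\Delta=\Theta_*-\widetilde\Theta$ and $Z_l=(X_{2l-1}+\mathrm iX_{2l})/\sqrt2$. Then $\mathbf R=M+F$, where $M=[\Delta(Z_1),\dots,\Delta(Z_t)]$ and $F$ is the noise.

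Write $M=M_0+M_1$, where $M_0$ is formed in the same way from $P\cdot\Delta$. The hypotheses give
$${\rm rank}(M_1)\le j_1+tj_2\le3j_1,$$
$$\mathbb E\|M_0\|_{\rm F}^2\le t\varepsilon^2\le\frac{\beta j_1\tau^2}{32},\qquad\mathbb E\|F\|_{\rm op}^2\le2\sigma^2(p_1+tp_2)\le\frac{\beta\tau^2}{16}.\tag{B.1}$$

*Step 1.* (An identity) Define $\phi(\mathbf R)=G_1\mathbf R$, so that $\|\phi\|_{\rm op}\le\tau/2$. Its holomorphic derivative in a direction $\dot R$ is
$$G_1\dot R-G_1\dot R\,\mathbf R^*G_1\mathbf R/\tau^2=G_1\dot R\,G .$$
A standard complex Gaussian variable satisfies $\mathbb E[\bar zf]=\mathbb E[\partial f/\partial z]$. Applying this to every entry of every $Z_l$,
$$\mathbb E\,{\rm tr}\{M^*\phi(\mathbf R)\}=t\,\mathbb E\mathcal Q,\qquad\mathcal Q=\sum_e{\rm tr}\{\Delta(e)^\top G_1\Delta(e)G_2\}\ge0,\tag{B.2}$$
where $e$ ranges over the matrix units of $\mathbb R^{q_1\times q_2}$.

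*Step 2.* (Bounding the left side) Let $\Pi$ project onto the column space of $M_1$, so that $M_1=\Pi(\mathbf R-M_0-F)$. Since $G_1\mathbf R\mathbf R^*\preceq\tau^2I$,
$$|{\rm tr}\{M_1^*\phi(\mathbf R)\}|\le3j_1\tau^2+\sqrt{3j_1}\,\tau\|M_0\|_{\rm F}+3j_1\tau\|F\|_{\rm op}.$$

Next, $\phi(\mathbf R)/\tau^2$ is the upper right block of the resolvent, at $\mathrm i\tau$, of the Hermitian dilation of $\mathbf R$. By the resolvent identity, $\phi(A)-\phi(B)$ has rank at most $2\,{\rm rank}(A-B)$ and Frobenius norm at most $\sqrt2\|A-B\|_{\rm F}$. Passing through $F+M_0$, we obtain
$$\|\phi(\mathbf R)-\phi(F)\|_{\rm F}\le\sqrt{6j_1}\,\tau+\sqrt2\,\|M_0\|_{\rm F}.$$
Also $\mathbb E\,{\rm tr}\{M_0^*\phi(F)\}=0$, because $M_0$ is centered and independent of $F$.

With (B.1), these bounds show that the left side of (B.2) is at most $Cj_1\tau^2$. Thus $\mathbb E\mathcal Q\le C\varepsilon^2/\beta$. By Markov's inequality, $\mathcal Q\le C\varepsilon^2/\beta^2$ with probability at least $1-\beta$. Since $G_a\succeq\widehat P_a/2$, we have $\|\widehat P\cdot\Delta\|_{\rm F}^2\le4\mathcal Q$.

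*Step 3.* (Coranks) By (B.1), with probability at least $1-2\beta$, both $\|F\|_{\rm op}\le\tau/4$ and $\|M_0\|_{\rm F}^2\le j_1\tau^2/16$. Then $M_0$ has at most $j_1$ singular values above $\tau/4$, so $\mathbf R$ has at most $4j_1$ above $\tau/2$.

Hence $G_1$ has at most $4j_1$ eigenvalues below $1/2$. Also $I-G\preceq I/5+\Pi'$ for a projection $\Pi'$ of rank at most $4j_1$. Averaging the diagonal blocks gives $I-G_2\preceq I/5+\Xi$, with $\Xi\succeq0$ and ${\rm tr}\,\Xi\le4j_2$. So $G_2$ has at most $14j_2$ eigenvalues below $1/2$. Restricting to real vectors at most doubles each codimension. ∎

### B.2 Proof of Proposition 3

*Step 1.* (The estimated factor space) Let $\Pi$ project onto $\widehat{\mathcal B}={\rm span}(B_1,\dots,B_k)$, and put $\Delta_0=\Theta'(I-\Pi)$. The columns of $\Delta_0$ lie in $\mathcal A'$. Therefore
$$\alpha\|\Delta_0\|_{\rm F}\le\|\bar P_1\Delta_0\|_{\rm F}\le\eta+\|T(I-\Pi)\|_{\rm F}\le5\sqrt K\eta/\alpha .\tag{B.3}$$
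This settles the case $k=0$.

Every unit $B\in\widehat{\mathcal B}$ has the form $T^\top w$ with $\|w\|_2\le\alpha/(4\eta)$. It is therefore within distance $\alpha/4$ of $\mathcal B'$. Hence
$$\|QB\|_{\rm F}\ge\tfrac\alpha2\|B\|_{\rm F}\qquad(B\in\widehat{\mathcal B},\ {\rm corank}(Q)<3r_2/4).\tag{B.4}$$

*Step 2.* (The regression design) Let $Z$ be the $kq_1\times np_2$ matrix with blocks $X_iB_l^\top$. Let $Q_0$ be the spectral projection of $\sum_lB_lB_l^\top$ for eigenvalues at most $4K/r_2$. Its corank is less than $r_2/4$. Define $Z_0$ like $Z$, with $Q_0B_l$ in place of $B_l$. Then $ZZ^\top\succeq Z_0Z_0^\top$.

Fix a unit vector $w=(w_{lj})\in\mathbb R^{kq_1}$, and put $B^{(j)}=\sum_lw_{lj}B_l$. The vector $Z_0^\top w$ consists of $n$ independent $N(0,\Sigma)$ blocks, where
$$\Sigma=\sum_jQ_0B^{(j)}B^{(j)\top}Q_0,\qquad{\rm tr}\,\Sigma\le1,\qquad\|\Sigma\|_{\rm op}\le4K/r_2 .$$
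Gaussian concentration and a $1/2$-net give $\|Z_0\|_{\rm op}\le4\sqrt n$, except with probability $5^{Kq_1}e^{-nr_2/(8K)}\le e^{-10q}$.

Let $h=\lceil r_2/2\rceil$ and $\xi=\alpha^2/4$. By (B.4), the eigenvalues of $\Sigma$ satisfy $\sum_{j\ge h}\lambda_j\ge\xi$. Whether or not $\lambda_h\ge\xi/h$, this implies $\sum_j\min(\lambda_j,\xi/h)\ge\xi$. Concavity of the logarithm then gives $\det(I+s\Sigma)\ge(s\xi/h)^h$ for all $s>0$. Taking $s=h/(x^2\xi)$,
$$\mathbb P\big(\|Z_0^\top w\|_2\le x\sqrt{\xi n}\big)\le e^{sx^2\xi n/2}\det(I+s\Sigma)^{-n/2}\le(\sqrt e\,x)^{nh}.$$

Set $x=\alpha/8$, and take a union bound over an $(\alpha^2/128)$-net of the sphere. The failure probability is at most
$$(384/\alpha^2)^{Kq_1}(\sqrt e\,\alpha/8)^{nh}.$$
Since $nh\ge CKq_1$, this is at most $e^{-10q}$ for every $\alpha\le1$. Combining with the bound on $\|Z_0\|_{\rm op}$,
$$ZZ^\top\succeq(\alpha^2/32)^2\,nI .\tag{B.5}$$

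*Step 3.* (The error) Write $\Theta'\Pi=\sum_lA_l\otimes B_l$. The least squares error in $[A_1,\dots,A_k]$ is
$$(\mathbf D+\mathbf E)Z^\top(ZZ^\top)^{-1},$$
where $\mathbf D=[\Delta_0(X_1),\dots,\Delta_0(X_n)]$ and $\mathbf E=[E_1,\dots,E_n]$. On the event (B.5), its Frobenius norm is at most
$$\frac{C\|\mathbf D\|_{\rm F}}{\alpha^2\sqrt n}+\frac{C\|\mathbf EZ^\top\|_{\rm F}}{\alpha^4n}.$$
We have $\mathbb E\|\mathbf D\|_{\rm F}^2=n\|\Delta_0\|_{\rm F}^2$. Since $q_1\le nq_2$,
$$\mathbb E\|\mathbf EZ^\top\|_{\rm F}^2=q_1\sum_{i,l}\mathbb E\|E_iB_l\|_{\rm F}^2\le Kq_1\sigma^2(np_1+p_2)\le Kn\sigma^2d .$$
Apply Markov's inequality to both quantities, and add the approximation error (B.3). ∎

## Appendix C: Bilinear Regression

### C.1 Mixing and Noise Bounds

**Lemma C.1.** *Let the predictor entries be independent and centered, with variance one and sub-Gaussian norm at most $\kappa$. With probability at least $1-e^{-10q}$, the design is $(C\kappa^4q_2/n,\ C\kappa^4q_1/n)$-mixing.*

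*Proof.* For contractions $M,N$ of ranks at most $k_1,k_2$, the quantity $\delta_n(M,N)$ is a centered quadratic form. Its matrix has Frobenius norm at most $\sqrt{k_1k_2/n}$ and operator norm at most $1/n$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
$$|\delta_n(M,N)|\le C\kappa^2\big(\sqrt{k_1k_2x/n}+x/n\big)$$
with probability at least $1-2e^{-x}$.

Write $M=UV^\top$ and $N=U'V'^\top$, where the four factors are contractions of sizes $q_a\times k_a$. The form is linear in each factor. Its supremum is therefore at most twice its maximum over $1/8$-nets in operator norm, and each net has at most $17^{q_ak_a}$ points. Take $x=C(q_1k_1+q_2k_2)$, and sum the failure probabilities over the nets and over $k_1,k_2\ge1$. ∎

**Lemma C.2.** *For standard Gaussian predictors and a fixed array $E$, with probability at least $1-\beta$,*
$$\|\mathcal X^*E\|_{\rm op}^2\le\frac Cn\Big(1+\frac{\log(2d/\beta)}q\Big)\max\{q_2\|\Gamma_1(E)\|_{\rm op},\ q_1\|\Gamma_2(E)\|_{\rm op}\}.$$

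*Proof.* We use a case of Theorem 3.3 of Haagerup and Thorbjørnsen (1999). Let the $G_j$ be independent $q\times q$ matrices with i.i.d. complex Gaussian entries of variance $1/q$. Suppose $\sum_ja_j^*a_j\preceq I$ and $\sum_ja_ja_j^*\preceq I$. Then $S=\sum_ja_j\otimes G_j$ satisfies
$$\mathbb E\exp(xS^*S)\preceq e^{4x+4x^2/q}I\qquad(0\le x\le q/2).$$
Take $x=q/2$ and apply Markov's inequality to the trace. If $S$ has at most $2d$ columns, then $\|S\|_{\rm op}^2\le6+2\log(2d/\beta)/q$ with probability at least $1-\beta$.

Assume $q=q_1$, and let $t=\lceil q_2/q_1\rceil$. Pad each $X_i$ with independent Gaussian columns, and cut it into $t$ square blocks $X_{il}=\sqrt{2q}\,{\rm Re}\,G_{il}$. Up to permutations of rows and columns, $n\mathcal X^*E$ is a submatrix of $\sum_{i,l}a_{il}\otimes X_{il}$, where $a_{il}=e_l^\top\otimes E_i$. Here
$$\sum_{i,l}a_{il}a_{il}^\top=tn\,\Gamma_1(E),\qquad\sum_{i,l}a_{il}^\top a_{il}=I_t\otimes n\Gamma_2(E).$$
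Normalize the $a_{il}$ and use $tq\le2q_2$. Taking real parts does not increase the operator norm, so the lemma follows. ∎

### C.2 Proof of Theorem 2

Let $\chi=C_1K^2\log(2K)$ with $C_1$ large, and let $\ell=1+q^{-1}\log d$. Choose
$$m_1=\frac{\chi q_2}n,\quad m_2=\frac{\chi q_1}n,\quad j_a=C_0Km_a,\quad t=\Big\lceil\frac{q_2}{q_1}\Big\rceil,\quad\varepsilon=\frac{C\sigma}\beta\sqrt{\frac{K\chi\ell d}n}.$$
Then $j_1\le tj_2\le2j_1$. Since $r_a\le q_a$, condition (1) implies
$$2t\le n,\qquad q_1\le nq_2,\qquad q_2\le nq_1,\qquad28j_a\le r_a/4 .$$

*Step 1.* (Partial recovery) By Lemma C.1, the first fold is mixing at the level required in Theorem 1. Assumption 1 gives
$$\mathbb E\gamma(E)^2\le\sigma^2\{m_1(p_2+p_1/n)+m_2(p_1+p_2/n)\}\le2\chi\sigma^2d/n .$$
By Markov's inequality and Lemma C.2, the noise condition of Theorem 1 holds with $E^1=0$, except with probability $2\beta$. So $\widetilde\Theta$ has error at most $\varepsilon$ outside $j_1$ row directions and $j_2$ column directions.

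*Step 2.* (Certification) We have $\sigma^2(j_2p_1+j_1p_2)=C_0K\chi\sigma^2d/n\le\varepsilon^2$. Conditionally on the first fold, Proposition 2 gives
$${\rm corank}(\widehat P_a)\le r_a/4,\qquad\|\widehat P\cdot(\widetilde\Theta-\Theta_*)\|_{\rm F}\le\eta_1:=C\varepsilon/\beta .$$

*Step 3.* (Two extensions) By the Eckart–Young theorem and Definition 3, any projection of corank less than $r_a$ retains at least a fraction $\alpha$ of the norm on the corresponding factor space.

Apply Proposition 3 with $\Theta'=(I,\widehat P_2)\cdot\Theta_*$, $T=\widehat P\cdot\widetilde\Theta$ and $\eta=\eta_1$. The noise $E_i\widehat P_2$ satisfies Assumption 1, and the first factor condition holds for $\widehat P_1$. For the second, suppose ${\rm corank}(Q)<3r_2/4$. The ranges of $Q$ and $\widehat P_2$ then intersect in codimension less than $r_2$. Hence, for $B\in\mathcal B$,
$$\|Q\widehat P_2B\|_{\rm F}\ge\alpha\|B\|_{\rm F}\ge\alpha\|\widehat P_2B\|_{\rm F}.$$
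The resulting estimate has rank at most $K$ and error at most $\eta_2:=C\sqrt{K/\beta}\,\alpha^{-4}\eta_1$.

Apply Proposition 3 again, with the sides exchanged, $\Theta'=\Theta_*$ and $\eta=\eta_2$. This gives
$$\|\widehat\Theta-\Theta_*\|_{\rm F}\le CK\alpha^{-8}\beta^{-2}\varepsilon .$$
Since $K\sqrt{K\chi}\le CK^3$, this proves (2). The failure probabilities sum to at most $9\beta+5e^{-10q}\le9\beta+e^{-5q}$. The running time follows from Theorem 1 and the definition of $J$. ∎

### C.3 Proof of Proposition 4

By symmetry, assume $d_1:=p_1q_1\ge d/2$. Take unit matrices $A$ and $B$ from the factor spaces of a nonzero coefficient with margin $\alpha'$. Let $b^2=\sigma^2d_1/(4n)$.

For large $x$, every coefficient $(xA+U)\otimes B$ with $\|U\|_{\rm F}\le b$ lies in $\mathcal C(K,r_1,r_2,\alpha)$. This ball contains $16^{d_1}$ points that are $b/16$-separated. The Kullback–Leibler divergence between two of the corresponding laws is
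$$\frac{n\|U-U'\|_{\rm F}^2}{2\sigma^2}\le\frac{d_1}2 .$$
By Fano's inequality, at one of these points the error is at least $b/32$ with probability at least
$$1-\frac{d_1/2+\log2}{d_1\log16}\ge\frac12 .\qquad∎$$

### C.4 Proof of Theorem 3

*Step 1.* (Mixing) Let $b=\sqrt q/\log q$, and let $\widetilde X_i$ be the truncated predictors. Fix a large constant $\kappa$, and put $v^2=2M_x\kappa^{-2\lambda}\le1$. Form $X_i'$ by setting to zero the entries of $X_i$ of magnitude above $\kappa$, and then normalizing to variance one. By Lemma C.1, the design $(X_i')$ is mixing with both parameters $C\kappa^4q/n$, with probability tending to one.

For large $q$, the entries of $\widetilde X_i-X_i'$ are independent, symmetric, bounded by $b$, and of variance at most $v^2$. For a $q\times q$ matrix $Z$ with these properties, Corollary 3.12 of Bandeira and van Handel (2016) gives
$$\mathbb P(\|Z\|_{\rm op}>Cv\sqrt q+x)\le2q\,e^{-cx^2/b^2}.$$
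Take $x=v\sqrt q$, and apply the same inequality with variance one to $X_i'$. With probability tending to one, for all $i\le n$,
$$\|\widetilde X_i-X_i'\|_{\rm op}\le Cv\sqrt q,\qquad\|X_i'\|_{\rm op}\le C\sqrt q .$$
Replacing $X_i'$ by $\widetilde X_i$ then changes $\delta_n(M,N)$ by at most $Cvq\,{\rm rank}(M)$, for partial isometries $M$ and $N$. So $(\widetilde X_i)$ is mixing with both parameters $Cq(\kappa^4/n+v)$. Choose $\kappa$, and then $n_0$, so that this meets the requirement of Theorem 1.

*Step 2.* (Truncation bias and noise) The expected number of deleted entries is at most $nq^2M_xb^{-2-2\lambda}=o(q)$. With probability tending to one, at most $m_1/(2K)$ entries are deleted. For every $\Theta_*$ of rank at most $K$, the columns of all the matrices $\Theta_*(X_i-\widetilde X_i)$ then lie in one subspace of dimension at most $m_1/2$.

Let $P'_a$ project away from the top $\lfloor m_a/2\rfloor$ eigenvectors of $\Gamma_a(E)$, with $P_a'=0$ if $p_a\le m_a/2$. Put $E^0=P'\cdot E$. Then $\gamma(E^0)^2\le2\|E\|_n^2$. Lemma A.2, applied to the truncated design, gives $\|\mathcal X^*E^0\|_{\rm op}\le C\|E\|_n$.

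The remainder $E_i^1=E_i-E_i^0+\Theta_*(X_i-\widetilde X_i)$ is annihilated by a $1$-trimming. Theorem 1 now applies. ∎
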